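# Counting 6-Cycles with I²-GNNs: A Proof with One Correction Term

Claude

*Autonomous unpublished manuscript*

## Abstract

I²-GNNs run message passing on an ego-network in which the root and one of its neighbors are marked. Huang, Peng, Ma and Zhang showed that these networks count 3, 4, 5 and 6-cycles at node level. For 6-cycles, their proof glues a 4-path to a 2-path and then removes three kinds of degenerate configurations, each with its own construction. We give a shorter proof. With both marked nodes set aside, we grow the rest of the cycle outward from its middle edge. Only one collision can then occur, and it always forms two triangles sharing a node. The result is one explicit three-layer network, whose last message selects the cycle length, and whose correctness follows from the product rule and one double count. We also show that the theorem fails for every length above 6.

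## 1 Introduction

Counting substructures is a concrete test of what a Graph Neural Network (GNN) can compute. Cycles are the standard case, partly because rings of five and six atoms are common in molecules. Message Passing Neural Networks (MPNNs) fail this test already for triangles (Chen et al., 2020). Marking a root node raises the limit to length 4 at node level (Huang et al., 2023).

To go further, Huang et al. (2023) introduced I²-GNNs, which also mark one neighbor of the root. Their main theorem says that this model counts all cycles of length at most 6 at node level. The difficulty is that message passing counts walks, and a walk may revisit a node.

Their proof follows a decomposition of Fürer (2017). It first constructs networks that count paths of length up to 4. It then counts pairs of a 4-path and a 2-path with the same ends. The middle node of the 2-path can meet any of the three inner nodes of the 4-path, so three patterns must be counted and subtracted. One of them requires a further auxiliary pattern. A different decomposition avoids most of this work.

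**Main contributions.**

- We prove the theorem of Huang et al. in full, from the definition of the model. The proof uses no path counting lemmas and subtracts a single pattern. The network is exact on all graphs and has three layers and sum readouts.
- We show by a small counterexample that I²-GNNs count no longer cycles at node level. The same construction explains why the one correction has to be moved from one marked neighbor to another.

## 2 Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected, and $N(i)$ is the neighborhood of $i$. We write $C_L(i,G)$ for the number of $L$-cycles of $G$ that contain $i$. Cycles are subgraphs and need not be induced. Both definitions below are due to Huang et al. (2023).

**Definition 2.1 (Node-level counting).** A class $\mathcal F$ of functions on node-graph pairs *counts $L$-cycles at node level* if, whenever $C_L(i_1,G_1)\ne C_L(i_2,G_2)$, some $f\in\mathcal F$ has $f(i_1,G_1)\ne f(i_2,G_2)$.

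**Definition 2.2 (I²-GNNs).** Fix $K\ge1$. For a *root* $i$, let $V_i$ be the set of nodes within distance $K$ of $i$. The *ego-network* is the subgraph induced by $V_i$, and $N_i(k)=N(k)\cap V_i$. For each *branching node* $j\in N(i)$, every $k\in V_i$ starts from $h^{(0)}_{i,j,k}=(x_k,\mathbb 1_{k=i},\mathbb 1_{k=j})$ and is updated by

$$
h^{(t+1)}_{i,j,k}=U_t\Big(h^{(t)}_{i,j,k},\sum_{l\in N_i(k)}M_t\big(h^{(t)}_{i,j,k},h^{(t)}_{i,j,l},e_{k,l}\big)\Big).
$$

Here $x_k$ and $e_{k,l}$ are optional attributes. After $T$ layers, two readouts on multisets give

$$
h_{i,j}=R_{\rm edge}\big(\{h^{(T)}_{i,j,k}\mid k\in V_i\}\big),\qquad h_i=R_{\rm node}\big(\{h_{i,j}\mid j\in N(i)\}\big).
$$

An I²-GNN is the function $(i,G)\mapsto h_i$ obtained from a choice of $K$, $T$, the functions $U_t,M_t$ and the readouts.

## 3 Counting power of I²-GNNs

### 3.1 Cycles of length at most 6

Fix a root $i$ and a branching node $j$, and omit them from the subscripts. Call a node *free* if it is neither $i$ nor $j$. The indicator of being free, $s_k=1-\mathbb 1_{k=i}-\mathbb 1_{k=j}$, is available from the input. Our network ignores attributes, and its first two layers keep all earlier coordinates.

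**Layer 1** marks the free neighbors of $j$ and of $i$:

$$
u_k=s_k\sum_{l\in N_i(k)}\mathbb 1_{l=j},\qquad v_k=s_k\sum_{l\in N_i(k)}\mathbb 1_{l=i}. \tag{1}
$$

**Layer 2** counts the neighbors of each kind:

$$
p_k=\sum_{l\in N_i(k)}u_l,\qquad q_k=\sum_{l\in N_i(k)}v_l. \tag{2}
$$

**Layer 3** outputs $\frac12\sum_{l\in N_i(k)}\mu_L(k,l)$ at node $k$, where

$$
\begin{aligned}
\mu_3(k,l)&=\mathbb 1_{k=j}\,v_l,\\
\mu_4(k,l)&=u_k\,v_l,\\
\mu_5(k,l)&=u_k\,s_l\,(q_l-v_k),\\
\mu_6(k,l)&=s_k s_l\,(p_k-u_l)(q_l-v_k)\;-\;\mathbb 1_{k=j}\,s_l\,p_l\,(q_k-2v_l).
\end{aligned}\tag{3}
$$

Both readouts are sums. Every message is a polynomial in the features of its two endpoints, so this is an I²-GNN.

**Theorem 3.1 (Huang et al., 2023; explicit form).** *For each $L\in\{3,4,5,6\}$, I²-GNNs count $L$-cycles at node level. More precisely, if $K\ge\lfloor L/2\rfloor$, the network (1)–(3) outputs $h_i=C_L(i,G)$ for every graph $G$ and every node $i$.*

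The proof is in Appendix A.1. The first term of $\mu_6$ joins one end of the edge $kl$ to $j$ and the other end to $i$, each through one intermediate node. This gives a 6-cycle unless the two intermediate nodes coincide. The second term removes those cases.

**Remark 3.1.** On graphs of bounded degree, the network runs in linear time and its features take finitely many values. A ReLU multilayer perceptron can match any function on a finite set, and any two given graphs have a common degree bound. So the counting statement also holds when $U_t$ and $M_t$ must be such perceptrons. It holds for shortest path distance labels too, since the marked nodes are those at distance zero.

### 3.2 Longer cycles

The next proposition shows two limits of the model. It is not used in the proof of Theorem 3.1.

**Proposition 3.1.** *For the I²-GNNs of Definition 2.2, with any radius and depth:*

1. *$L$-cycles cannot be counted at node level for any $L\ge7$;*
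2. *$h_{i,j}$ does not determine the number of 6-cycles through the edge $ij$.*

The proof is in Appendix A.2. By part 2, no proof of Theorem 3.1 can count the 6-cycles through each marked edge separately. In our network, an excess produced at one branching node is cancelled at another.

## 4 Related Works

**The original proof.** Huang et al. (2023) is the closest work, and it contains the only earlier proof for this model that we know of. We keep two of its devices: subtracting the step that walks back along an edge, and counting two triangles with a common node by placing the branching node there. Recounting a degenerate pattern from a different pair of nodes already appears in Fürer (2017). Our change is to build the cycle from the edge opposite to the marked edge. Collisions with $j$ are then excluded by the mask $s$, and backtracking is excluded inside each factor. This removes two of the three correction patterns. The auxiliary pattern of the original proof is absorbed by the term $-2v_l$.

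**Homomorphism counts.** Subgraph counts are linear combinations of homomorphism counts from quotients of the pattern (Lovász, 2012). Zhang et al. (2024) use this to characterize the counting power of several architectures, and Soeteman and ten Cate (2025) compute homomorphism counts with nested node marking. This method could be adapted to I²-GNNs. It would require the rooted inversion formula, an analysis of the quotients of the 6-cycle, and a network for counting forests attached to two adjacent marks. Our proof needs none of these steps.

**Other models and formulas.** Zhou et al. (2023) and Feng et al. (2023) obtain node-level 6-cycle counting for variants of the folklore Weisfeiler-Leman test, which aggregate differently from I²-GNNs. Maugis et al. (2017) and Piquenot et al. (2024) give matrix formulas for rooted cycle counts. These use entrywise products of matrix powers, which an MPNN on a marked ego-network cannot evaluate in general.

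## 5 Examples

We evaluate $\mu_6$ by hand in two cases.

**Complete graphs.** In $K_{m+2}$, each of the $m$ free nodes has $u=v=1$ and $p=q=m-1$, while $q_j=m$. For each $j$, the messages therefore sum to

$$
m(m-1)(m-2)^2-m(m-1)(m-2)=m(m-1)(m-2)(m-3).
$$

This is the number of ways to choose the remaining four nodes of the cycle in order.

**Two triangles.** Let $G$ consist of the triangles $ixc$ and $cyz$. The messages sum to $2$ for $j=x$ and to $-2$ for $j=c$. Hence $h_i=0$, and the cancellation takes place in the node readout.

## 6 Conclusion

The cycle counting theorem for I²-GNNs follows from four explicit messages. Lengths 3, 4 and 5 need only the product rule, and length 6 needs one double count in addition. These are exactly the cycle lengths that the model counts at node level.

## Appendix A. Counting power of I²-GNNs

### A.1 Proof of Theorem 3.1

Fix $i$. Every $L$-cycle through $i$ stays within distance $\lfloor L/2\rfloor$ of $i$, so we may replace $G$ by the ego-network. By construction, $2h_i$ is the *total* of $\mu_L$, meaning its sum over all $j\in N(i)$ and all ordered pairs $(k,l)$ of adjacent nodes. A cycle has two directions, so $2C_L(i,G)$ is the number of closed walks of length $L$ from $i$ with $L$ distinct nodes. We show that these two numbers agree.

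For adjacent nodes $k$ and $l$, equations (1) and (2) give

$$
\begin{aligned}
p_k-u_l&=\#\{\text{free } a\notin\{k,l\}\text{ adjacent to both } j\text{ and }k\},\\
q_l-v_k&=\#\{\text{free } b\notin\{k,l\}\text{ adjacent to both } l\text{ and }i\}.
\end{aligned}\tag{4}
$$

**Lengths 3, 4 and 5.** By (1) and (4), the totals of $\mu_3,\mu_4,\mu_5$ count, respectively, the closed walks

$$
(i,j,l,i),\qquad (i,j,k,l,i),\qquad (i,j,k,l,b,i)
$$

in which the nodes between $j$ and the final $i$ are free and distinct. These are the required walks.

**Length 6.** By (4), the total of $s_ks_l(p_k-u_l)(q_l-v_k)$ counts the closed walks

$$
(i,j,a,k,l,b,i)
$$

in which $i,j,a,k,l,b$ are distinct, except that $a=b$ is allowed. The walks with $a\ne b$ number $2C_6(i,G)$.

Call an ordered tuple $(x,c,y,z)$ a *bowtie* with center $c$ if $i,x,c,y,z$ are distinct and both $ixc$ and $cyz$ are triangles. The walks with $a=b$ correspond bijectively to bowties, through $(x,c,y,z)=(j,a,k,l)$. It remains to show that the total of the subtracted term in $\mu_6$ is the number of bowties.

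The center of a bowtie is a neighbor of $i$, so we may count each bowtie when its center is the branching node. Fix $j$. A bowtie $(x,j,y,z)$ is obtained by choosing

- a free neighbor $y$ of $j$;
- a free common neighbor $z$ of $j$ and $y$, in $p_y$ ways;
- a common neighbor $x$ of $i$ and $j$ other than $y$ and $z$, in $q_j-v_y-v_z$ ways.

The set of admissible pairs $(y,z)$ is closed under exchanging $y$ and $z$, so $v_y$ and $v_z$ have the same sum over it. The number of bowties with center $j$ is therefore

$$
\sum_{(y,z)}(q_j-v_y-v_z)=\sum_{(y,z)}(q_j-2v_y)=\sum_{y\in N(j)}s_y\,p_y\,(q_j-2v_y).
$$

The right side is the sum of $\mathbb 1_{k=j}\,s_l\,p_l\,(q_k-2v_l)$ over all adjacent $(k,l)$. Summing over $j$ counts every bowtie once. Hence the total of $\mu_6$ is $2C_6(i,G)$. ∎

### A.2 Proof of Proposition 3.1

We adapt the counterexample that Huang et al. (2023) use for a single marked node. For $m\ge3$, let $X$ be either one $2m$-cycle or two disjoint $m$-cycles. Only the first choice contains a path on $m+1$ nodes. Take a fixed graph $Y$, disjoint from $X$, and a set $S\subseteq V(Y)$. Join every node of $S$ to every node of $X$, and make all attributes constant.

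Run message passing on this graph with both marks in $Y$. After every layer, all nodes of $X$ share one representation, and neither it nor the representation of any node of $Y$ depends on the choice of $X$. This follows by induction on the layer. Indeed, under both choices, a node of $X$ has two neighbors in $X$ and is otherwise adjacent exactly to $S$. A node of $Y$ has fixed neighbors in $Y$, and has $2m$ or no neighbors in $X$ according to whether it lies in $S$.

**Part 1.** Let $m=L-4$, let $Y$ be the path $j,i,j'$, and let $S=\{j,j'\}$. The ego-network of $i$ is $Y$ if $K=1$ and the whole graph otherwise. Both branching nodes lie in $Y$, so $h_i$ does not depend on $X$. An $L$-cycle through $i$ consists of $j,i,j'$ and a path on $L-3=m+1$ nodes of $X$. Such a cycle exists for exactly one choice of $X$.

**Part 2.** Let $m=3$, let $Y$ be the edge $ij$, and let $S=\{i,j\}$. The ego-network of $i$ is the whole graph, so $h_{i,j}$ does not depend on $X$. A 6-cycle through $ij$ consists of this edge and a path on four nodes of $X$. Again, such a cycle exists for exactly one choice of $X$. ∎
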